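# EXTINCTION IN FINITE TIME UNDER FEEDBACK OF BOUNDED GAIN AND OPTIMAL CONTROL OF PARABOLIC EQUATIONS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a control satisfying $\|u(t)\|\le K\|y(t)\|$ can bring a nonzero solution of $y'=Ay+u$ to rest in finite time, where $A$ generates a semigroup in a complex Banach space. This is impossible if the resolvent has power decay outside a parabola. It is possible if the resolvent has power growth along a wider curve and is polynomially bounded nearby.

For the Dirichlet heat equation in $L^p(\Omega)$, with $\Omega\subset\mathbf R^n$ smooth and bounded and $1<p<\infty$, it is possible exactly when $|1/2-1/p|>3/(2n)$. A feedback with arbitrarily small Lipschitz constant then extinguishes some nonzero state. For $n\ge7$, the necessity of the condition uses a recent preprint of Gao, Zhang, and Zhang.

Nevertheless, optimal states of the infinite horizon $L^p$ regulator that start away from zero never reach it. This is proved for all $1<p<\infty$ in the linear case, and for $p>n+2$ with a $C^2$ nonlinearity vanishing at the origin.

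**Key words.** backward uniqueness, feedback control, infinite horizon, Carleman estimates, resolvent estimates

**AMS subject classifications.** 93C25, 49K20, 35K90, 47D06

## 1. Introduction and setting of the problem

Let $\Omega$ be a bounded open subset of $\mathbf R^n$ with smooth boundary, and let $1<p<\infty$. The following problem is the model application in Cannarsa and Da Prato [5, §6].

Minimize

$$J=\frac1p\int_0^\infty\!\!\int_\Omega\{|y|^p+|u|^p\}\,d\xi\,dt \tag{1.1}$$

over all pairs $(u,y)$ such that

$$y_t=\Delta y+\Gamma(y,\nabla y)+u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=x. \tag{1.2}$$

The optimal states form the closed-loop dynamical system of [5, Remark 4.7], whose stability yields uniqueness for the Hamilton–Jacobi equation. Can this system reach the origin in finite time?

Suppose that $\Gamma=0$. The value function is then convex, homogeneous of degree $p$, and bounded on the unit ball. Hence the feedback formula gives $\|u(t)\|_p\le K\|y(t)\|_p$. For $p=2$ this inequality excludes extinction, by logarithmic convexity. However, [5] works with $p>n+2$, so we must first find out what the inequality implies outside Hilbert spaces.

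Let $A$ generate a strongly continuous semigroup in a Banach space $X$, and consider mild solutions of

$$y'=Ay+u,\qquad u\in L^\infty(0,T;X). \tag{1.3}$$

DEFINITION 1.1. A pair $(u,y)$ satisfying (1.3) has *bounded gain* if $\|u(t)\|\le K\|y(t)\|$ almost everywhere, for some $K$. The operator $A$ has *property* (BU) if, for every $T$, every pair of bounded gain with $y(T)=0$ vanishes on $[0,T]$.

We set $R(\lambda)=(A+\lambda)^{-1}$, complexifying $X$ if necessary. For a given $\theta\in\,]1/2,1[$ we write

$$\zeta_r=r+2ir^\theta,\qquad D_r=\{\lambda\in\mathbf C;\ |\lambda-\zeta_r|<r^\theta\}.$$

We will use two opposite hypotheses.

**(P)** There exist $C_0,b_0,\varepsilon>0$ such that $R(\lambda)$ exists and $\|R(\lambda)\|\le C_0|\operatorname{Im}\sqrt\lambda|^{-\varepsilon}$ whenever $|\operatorname{Im}\sqrt\lambda|\ge b_0$.

**(W)** There exist $\theta\in\,]1/2,1[$ and $\varepsilon,m>0$ such that, for all large $r$, $R(\lambda)$ exists on $D_r$, $\|R(\lambda)\|\le r^m$ there, and $\|R(\zeta_r)\|>r^\varepsilon$.

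The region in (P) is the exterior of a parabola. The curve $r\mapsto\zeta_r$ eventually leaves every parabola of this form.

For self-adjoint generators in Hilbert spaces, (BU) is classical; see Lions and Malgrange [14], Agmon and Nirenberg [2], and the refinements in [4], [8], [9]. That theory allows $\|u\|_{L^2}\le K\|y\|_{H^1}$. By Sobolev's inequality it gives (BU) for the Laplacian in $L^p$ when $0\le1/2-1/p\le1/n$. Results for pointwise differential inequalities, such as [6], do not apply, because a feedback need not be local.

In Banach spaces, Agmon and Nirenberg [1] studied differential equations and inequalities by the Fourier–Laplace transform, with resolvent bounds on lines. Complex analysis also gives backward uniqueness for the unperturbed equation $y'=Ay$; see [12], [16]. The classical counterexamples of Pliś [18] and Miller [15] use rough leading coefficients. We have not found a criterion like (P), or a counterexample for the heat operator with a Lipschitz perturbation in $L^p$, in the literature.

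In §3 we prove that (P) implies (BU), with no assumption on the geometry of $X$ (Theorem 3.2). In §4 we prove that, in a complex space, (W) permits extinction under a Lipschitz feedback (Theorem 4.3). In §5 we show that the Dirichlet Laplacian in $L^p(\Omega)$ has property (BU) if and only if

$$\Big|\frac12-\frac1p\Big|\le\frac3{2n} \tag{1.4}$$

(Theorem 5.3). For $n\ge7$ the sufficiency of (1.4) uses the preprint [7]. No other result depends on that preprint.

If $n\ge5$, condition (1.4) fails for every $p>n+2$, so the gain bound cannot decide the original question. In §6 we answer it by using optimality: under the assumptions stated there, an optimal state starting at $x\ne0$ never vanishes (Theorem 6.3). For other costs optimal states may stop in finite time, even in finite dimensions [20].

## 2. Preliminaries

This section collects the known estimates needed in §§5 and 6. Throughout the paper, $C$ and $c$ are positive constants that may change from line to line.

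For $k=0,1,\dots$, let $\Pi_k$ be the orthogonal projection in $L^2(\Omega)$ onto the span of the Dirichlet eigenfunctions whose eigenvalues satisfy $k\le\sqrt\mu<k+1$. For $n\ge2$ we have

$$\|\Pi_kf\|_q\le C(1+k)^{\frac{n-1}2-\frac nq}\|f\|_2,\qquad \frac{6n+4}{3n-4}\le q\le\infty. \tag{2.1}$$

Smith and Sogge [19] proved (2.1) for $n=2$, for $n=3$ and $q\ge5$, and for $n\ge4$ and $q\ge4$. The full range is due to Gao, Zhang, and Zhang [7, Thm. 1.1].

PROPOSITION 2.1. *If $q\ge2$ and $1/2-1/q\le3/(2n)$, then $\|\Pi_kf\|_q\le C(1+k)\|f\|_2$.*

*Proof.* The case $n=1$ is elementary. Otherwise use Hölder's inequality and (2.1), with exponent $\infty$ if $n\le3$ and $2n/(n-3)$ if $n\ge4$. For $n\le6$ these exponents are covered by [19]. □

For $n\ge3$ and $\lambda\notin[0,\infty[$, the operator $R_0(\lambda)=(\Delta+\lambda)^{-1}$ in $L^p(\mathbf R^n)$ is convolution with a radial kernel $E_\lambda$. The standard bounds for Hankel functions give

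$$|E_\lambda(\xi)|+|\xi||\nabla E_\lambda(\xi)|\le C|\xi|^{2-n}(1+|\lambda|^{1/2}|\xi|)^n e^{-|\xi||\operatorname{Im}\sqrt\lambda|}. \tag{2.2}$$

Finally, we recall Aronson's upper bound [3] and the local maximum estimate [13, Chap. VI].

PROPOSITION 2.2. *Let $a,b,f$ be bounded and measurable. Let $z$ be a weak solution of $z_t=\Delta z+b\cdot\nabla z+az+f$ in $]0,T[\,\times\Omega$, with zero Dirichlet data. The following hold with constants depending only on $\Omega$, $T$, and the bounds for $a,b$.*

(i) *If $z(0)=0$, then, with $\mathcal G(t,\xi)=t^{-n/2}e^{-c|\xi|^2/t}$,*

$$|z(t,\xi)|\le C\int_0^t\!\!\int_\Omega\mathcal G(t-s,\xi-\eta)|f(s,\eta)|\,d\eta\,ds.$$

(ii) *If $0<\ell^2\le\min(1,t)$ and $Q_\ell=\,]t-\ell^2,t[\,\times(B(\xi,\ell)\cap\Omega)$, then*

$$|z(t,\xi)|\le C\ell^{-(n+2)/2}\|z\|_{L^2(Q_\ell)}+C\ell^2\|f\|_{L^\infty(Q_\ell)}.$$

## 3. A sufficient condition for backward uniqueness

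We prove a Carleman estimate in the supremum norm. Inside the parabola nothing is known about $R(\lambda)$, and the maximum principle takes the place of a resolvent bound.

LEMMA 3.1. *Assume* (P). *There exist $C,h_0>0$ with the following property. Let $0<h\le h_0$, and let $\tau$ be sufficiently large, depending on $h$. If $f\in L^\infty(0,h;X)$ and $y$ is a mild solution of $y'=Ay+f$ with $y(0)=y(h)=0$, then*

$$\sup_{[0,h]}e^{\tau t^2/2}\|y(t)\|\le Ch^{\varepsilon/2}\operatorname*{ess\,sup}_{[0,h]}e^{\tau t^2/2}\|f(t)\|. \tag{3.1}$$

*Proof.* We may assume that $\|f(t)\|\le e^{-\tau t^2/2}$, that $h\le1$, and that $\tau\ge h^{-2}$. Extend $y$ and $f$ by zero. Define the entire function $\hat y(\lambda)=\int e^{\lambda t}y(t)\,dt$, and likewise $\hat f$. The variation of constants formula and $y(h)=0$ give $(A+\lambda)\hat y=-\hat f$. Moreover, for $\lambda=r+is$,

$$\|\hat f(\lambda)\|\le C\tau^{-1/2}e^{r^2/2\tau},\qquad \|\hat y(\lambda)\|\le Ce^{|r|h}. \tag{3.2}$$

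Let $\Sigma=\{|s|\ge\sqrt\tau,\ |r|\le3\tau h+|s|\}$, and put $\omega=|s|/\sqrt\tau$. On $\Sigma$ we have $|\lambda|\le5\omega\tau h$, so

$$|\operatorname{Im}\sqrt\lambda|\ge\frac{|s|}{2|\lambda|^{1/2}}\ge\Big(\frac{\omega}{20h}\Big)^{1/2}.$$

Thus, if $h_0$ is small,

$$\|R(\lambda)\|\le Ch^{\varepsilon/2}(\sqrt\tau/|s|)^{\varepsilon/2}\qquad\text{on }\Sigma. \tag{3.3}$$

*Step* 1. Consider $\Phi(\lambda)=e^{-\lambda^2/2\tau}\hat y(\lambda)$ on the rectangle $|r|\le3\tau h$, $|s|\le\sqrt\tau$. On the horizontal sides, (3.2) and (3.3) give $\|\Phi\|\le Ch^{\varepsilon/2}\tau^{-1/2}$. On the vertical sides, (3.2) gives $\|\Phi\|\le Ce^{-3\tau h^2/2}$, which is smaller when $\tau$ is large. By the maximum principle,

$$\|\hat y(\lambda)\|\le Ch^{\varepsilon/2}\tau^{-1/2}e^{r^2/2\tau},\qquad |r|\le3\tau h,\quad |s|\le\sqrt\tau. \tag{3.4}$$

*Step* 2. Fix $t\in[0,h]$. Since $y$ is continuous with compact support, Fejér's theorem shows that $y(t)$ is the Cesàro limit, as $S\to\infty$, of

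$$\frac1{2\pi}\int_{-S}^Se^{-\lambda t}\hat y(\lambda)\,ds,\qquad\lambda=\tau t+is.$$

It suffices to bound this integral by $Ch^{\varepsilon/2}e^{-\tau t^2/2}$ for all $S\ge\sqrt\tau$. For the part $|s|\le\sqrt\tau$ this follows from (3.4).

For $\sqrt\tau\le s\le S$, write $e^{-\lambda t}\hat y=-R(\lambda)(f_++f_-)$, where

$$f_\pm(\lambda)=\int_0^\infty e^{\mp\lambda a}f(t\mp a)\,da.$$

These functions are entire. If $\operatorname{Re}\lambda=\tau t\pm\rho$ with $\rho\ge0$, then

$$\|f_\pm(\lambda)\|\le e^{-\tau t^2/2}\int_0^\infty e^{-\rho a-\tau a^2/2}\,da\le\frac{Ce^{-\tau t^2/2}}{\rho+\sqrt\tau}. \tag{3.5}$$

The triangle with vertices $\tau t+i\sqrt\tau$, $\tau t+iS$, and $\tau t\pm(S-\sqrt\tau)+iS$ lies in $\Sigma$. In the integral of $Rf_\pm$ we may therefore replace its vertical side by the other two sides. By (3.3) and (3.5), the norm of the result is at most

$$Ch^{\varepsilon/2}e^{-\tau t^2/2}\Big\{\int_{\sqrt\tau}^S\Big(\frac{\sqrt\tau}s\Big)^{\varepsilon/2}\frac{ds}s+\Big(\frac{\sqrt\tau}S\Big)^{\varepsilon/2}\log\frac S{\sqrt\tau}\Big\}.$$

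The expression in braces is bounded in terms of $\varepsilon$ alone. The part $s\le-\sqrt\tau$ is treated in the same way. □

THEOREM 3.2. *Assume* (P). *Then $A$ has property* (BU).

*Proof.* Let $(u,y)$ have gain $K$, with $y(T)=0$. Choose $h\le h_0$ such that $T/h$ is an integer and $CKh^{\varepsilon/2}\le1/2$. By translation and iteration we may assume that $T=h$.

Let $0<a<h$ and $\chi(t)=\min(t/a,1)$. Apply (3.1) to $\chi y$, with $f=\chi u+\chi'y$. The term $\chi u$ is absorbed by the left-hand side, and we obtain

$$\sup_{[a,h]}e^{\tau t^2/2}\|y(t)\|\le C_ae^{\tau a^2/2},$$

with $C_a$ independent of $\tau$. Letting $\tau\to\infty$ gives $y=0$ on $]a,h]$. Since $a$ is arbitrary, $y=0$. □

## 4. Extinction in finite time

As in [15] and [18], we pass the solution through a sequence of ever faster modes. Here the modes are approximate eigenvectors. Each is switched on and off by a finite series of Tychonoff type, like those used for motion planning in [11].

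We will raise the decay rate from $r$ to $r+\kappa$ in time $1/\kappa$. For $\kappa=r^\gamma$ the total time is finite precisely when $\gamma>1/2$, which explains the role of the parabola.

LEMMA 4.1. *Let $X$ be complex, $\theta\in\,]1/2,1[$, and $\varepsilon,m>0$. Suppose that for all large $r$ there is a holomorphic map $Z_r:D_r\to D(A)$ such that*

$$\|(A+\lambda)Z_r(\lambda)\|\le2,\qquad\|Z_r(\lambda)\|\le r^m,\qquad\|Z_r(\zeta_r)\|\ge r^\varepsilon. \tag{4.1}$$

*Then there exist $T<\infty$, a nowhere vanishing $y\in C^\infty([0,T[\,;D(A))$, and a step function $r(t)\ge1$ with $\int_0^Tr(t)\,dt=\infty$, such that $u=y'-Ay$ satisfies*

$$\|u\|+\frac{\|u'\|+\|y'+r(t)y\|}{r(t)}=o(\|y\|)\qquad\text{as }t\uparrow T. \tag{4.2}$$

*Each $y(t)$ is a finite linear combination of Taylor coefficients of the maps $Z_r$.*

*Proof.* Fix $\gamma\in\,]1/2,\theta[$, a number $\nu>0$ with $3\nu<\min(\varepsilon,1-\theta)$, and an integer $N$ with $N(\theta-\gamma)\ge m+1+\varepsilon$. Starting from a large $r_0$ and $t_0=0$, define

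$$\kappa_k=r_k^\gamma,\qquad r_{k+1}=r_k+\kappa_k,\qquad t_{k+1}=t_k+1/\kappa_k.$$

Then $T=\lim t_k=\sum(r_{k+1}-r_k)r_k^{-2\gamma}$ is finite. We write $r,\kappa$ for $r_k,\kappa_k$. The constants below do not depend on $k$ or $r_0$.

*Step* 1: *choice of the modes.* Start at $\zeta_r$. Whenever $\|Z_r\|$ exceeds $r^\nu$ times its present value at some point within distance $\kappa$, move to that point. By (4.1) there are at most $m/\nu$ moves. The points examined stay in $D_r$, because $(m/\nu+1)\kappa\le r^\theta/2$ for large $r_0$.

Let $\lambda_k$ be the final point. Then

$$|\lambda_k-r_k|\le Cr^\theta,\qquad|\lambda_{k+1}-\lambda_k|\le C\kappa. \tag{4.3}$$

Expand $Z_r(\lambda_k-\kappa s)/\|Z_r(\lambda_k)\|=\sum_{j\ge0}z_js^j$, and put $z_{-1}=0$. Cauchy's estimates on $|s|=1$, for $Z_r$ and for $(A+\lambda)Z_r$, give

$$\|z_0\|=1,\qquad\|z_j\|\le r^\nu,\qquad\|(A+\lambda_k)z_j-\kappa z_{j-1}\|\le2r^{-\varepsilon}.$$

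Cauchy's estimate on $|s|=r^\theta/2\kappa$ gives $\|z_N\|\le Cr^{-1-\varepsilon}$.

*Step* 2: *switching a mode on and off.* Take $\chi\in C_c^\infty(]-1,1[)$ equal to $1$ on $[-2/3,2/3]$, and set

$$w_k(t)=\sum_{j=0}^N\chi^{(j)}(\kappa(t-t_k))\,z_j,\qquad f_k=w_k'-(A+\lambda_k)w_k.$$

Then

$$f_k=\kappa\chi^{(N+1)}z_N-\sum_{j=0}^N\chi^{(j)}\,[(A+\lambda_k)z_j-\kappa z_{j-1}],$$

and therefore

$$\|w_k\|+\kappa^{-1}\|w_k'\|\le Cr^\nu,\qquad\|f_k\|+\kappa^{-1}\|f_k'\|\le Cr^{-\varepsilon}. \tag{4.4}$$

On $I_k=[t_k,t_{k+1}]$ only $w_k$ and $w_{k+1}$ can be nonzero. Since $\kappa_{k+1}\le2\kappa_k$, at each point of $I_k$ at least one of them has norm $1$.

*Step* 3: *avoiding cancellation.* Put $\tilde w_k(t)=e^{(\lambda_k-\lambda_{k+1})(t-t_k)}w_{k+1}(t)$. By (4.3), the modulus of the exponential lies between $c$ and $C$ on $I_k$. We claim that there is $d_k\in\mathbf C$, $|d_k|\le1$, such that

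$$\|w_k+d_k\tilde w_k\|\ge\beta:=r^{-2\nu}\qquad\text{on }I_k. \tag{4.5}$$

For fixed $t$, consider the set of $d$ in the unit disc for which $\|w_k(t)+d\tilde w_k(t)\|\le2\beta$. If this set is not empty, then $\|\tilde w_k(t)\|\ge c$, by the last assertion of Step 2. Its diameter is thus at most $C\beta$, and its area is at most $C\beta^2$.

By (4.4), we can divide $I_k$ into at most $Cr^\nu/\beta$ intervals on each of which $w_k+d\tilde w_k$ varies by at most $\beta$, for all $|d|\le1$. The sets associated with their endpoints have total area at most $Cr^\nu\beta=Cr^{-\nu}<\pi$. Any $d_k$ in the unit disc outside these sets satisfies (4.5). Since $w_k(t_{k+1})=0$, we have $d_k\ne0$.

*Step* 4: *conclusion.* Set $c_0=1$, $c_{k+1}=c_kd_ke^{-\lambda_{k+1}/\kappa_k}$, and

$$y(t)=\sum_{k\ge0}c_ke^{-\lambda_k(t-t_k)}w_k(t),\qquad r(t)=r_k\ \text{ on }[t_k,t_{k+1}[.$$

On $I_k$ we have $y=c_ke^{-\lambda_k(t-t_k)}(w_k+d_k\tilde w_k)$. Let $a(t)$ be the modulus of the scalar factor. By (4.3)–(4.5),

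$$\|y\|\ge r^{-2\nu}a,\qquad\|u\|+r^{-1}\|u'\|\le Cr^{-\varepsilon}a,\qquad\|y'+ry\|\le Cr^{\theta+\nu}a.$$

The choice of $\nu$ gives (4.2). Finally, $\int_{I_k}r(t)\,dt=r_k^{1-\gamma}\ge1$. □

LEMMA 4.2. *Let $X$ be real or complex, and suppose that there exist $T$, $y$, and $r(t)$ with the properties listed in Lemma* 4.1, *up to and including* (4.2). *Then* (BU) *fails. More precisely:*

**(E)** *For every $\delta>0$ there exist $x\ne0$ and a map $F:X\to X$, with $F(0)=0$ and Lipschitz constant at most $\delta$, such that the solution of $y'=Ay+F(y)$, $y(0)=x$, vanishes for $t\ge\delta$.*

*Proof.* Choose $T_0\in[0,T[$ with $T-T_0\le\delta$ such that, on $[T_0,T[$,

$$\|u\|\le\delta\|y\|,\qquad\|u'\|\le\tfrac12\delta r\|y\|,\qquad\|y'+ry\|\le\tfrac12r\|y\|.$$

The function $\rho=\|y\|$ is locally Lipschitz, and the last inequality gives $\rho'\le-r\rho/2$ almost everywhere. Thus $\rho$ decreases strictly to $0$, $u(t)\to0$, and $\|u'\|\le-\delta\rho'$.

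Consequently, the formulas $G(\rho(t))=u(t)$ and $G(0)=0$ define a $\delta$-Lipschitz map on $[0,\rho(T_0)]$. Extend it by a constant to the right, and set $F(z)=G(\|z\|)$. Then $y(T_0+\cdot)$, extended by zero, is the required mild solution. □

THEOREM 4.3. *Let $X$ be complex and assume* (W). *Then* (E) *holds.*

*Proof.* Choose a unit vector $g_r$ with $\|R(\zeta_r)g_r\|\ge r^\varepsilon$. Apply Lemmas 4.1 and 4.2 to $Z_r(\lambda)=R(\lambda)g_r$. □

*Remark* 4.4. Under (E), every $x_0\in D(A)$ can be brought to rest in any prescribed time by a control of bounded gain. Indeed, for $x_0\ne0$ the segment from $x_0$ to one of the points $\pm x$ avoids the origin, and it can be followed with bounded gain. The gain so obtained depends on $x_0$ and on the time.

*Remark* 4.5. Both hypotheses also occur in Hilbert spaces. Let $A=(I+N)\partial_\xi^2$ in $L^2(\mathbf R/2\pi\mathbf Z;\mathbf C^k)$, where $N$ is the nilpotent Jordan block of size $k$. On the Fourier mode with $\mu=j^2$, the operator $R(\lambda)$ equals $\sum_{i<k}\mu^iN^i(\lambda-\mu)^{-i-1}$. Hence (P) holds if $k\le2$. If $k\ge3$, then $\|R(\zeta_r)\|\ge cr^{2-3\theta}$, and (W) holds with $\theta=3/5$.

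## 5. The heat equation in $L^p$

From now on $X=L^p(\Omega)$ and $A=\Delta$, with $D(A)=W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)$. We put $p'=p/(p-1)$ and $q=\max(p,p')$. Recall that the spectrum of $A$ does not depend on $p$, and that the resolvents for different $p$ are consistent.

LEMMA 5.1. *If* (1.4) *holds, then $A$ satisfies* (P) *with $\varepsilon=1/2$.*

*Proof.* Let $\sqrt\lambda=a+ib$, with $a\ge0$ and $|b|\ge1$. If $k\le\sqrt\mu<k+1$, then

$$|\mu-\lambda|=|\sqrt\mu+\sqrt\lambda|\,|\sqrt\mu-\sqrt\lambda|\ge\tfrac16(1+k)(|k-a|+|b|).$$

By Proposition 2.1 and the Cauchy–Schwarz inequality,

$$\|R(\lambda)f\|_q\le C\sum_k\frac{\|\Pi_kf\|_2}{|k-a|+|b|}\le C|b|^{-1/2}\|f\|_2\le C|b|^{-1/2}\|f\|_q.$$

This proves the lemma for $p\ge2$. The case $p<2$ follows by duality. □

When (1.4) fails we use a focusing spherical wave. The resulting growth of the free resolvent is known; see Kwon and Lee [10, Prop. 1.3]. We need a localized version of it.

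LEMMA 5.2. *Suppose that* (1.4) *fails, and let $B'\subset\Omega$ be a ball. Then the hypotheses of Lemma* 4.1 *hold in complex $L^p(\Omega)$, with all $Z_r(\lambda)$ supported in a fixed compact subset of $B'$.*

*Proof.* We have $\sigma:=(n-1)/2-n/q>1$, so $n\ge4$. Choose

$$\tfrac12<\theta<\frac\sigma{1+\sigma},\qquad0<\varepsilon<(1-\theta)\sigma-\theta.$$

We may assume that $B'$ is centered at $0$. Let $B$ be the concentric ball of half the radius, and let $\ell=r^{1/2-\theta}$. The function

$$v(\xi)=\int_{S^{n-1}}\cos(\sqrt{\zeta_r}\,\xi\cdot\omega)\,d\omega$$

solves $(\Delta+\zeta_r)v=0$, and $|v|\ge c$ for $|\xi|\le cr^{-1/2}$. Since $|\operatorname{Im}\sqrt{\zeta_r}|\le1/\ell$, the asymptotics of Bessel functions give

$$|v|+r^{-1/2}|\nabla v|\le C(\sqrt r\,\ell)^{-(n-1)/2},\qquad\ell\le|\xi|\le2\ell.$$

Let $z=\psi(\xi/\ell)v$, where $\psi\in C_c^\infty(B(0,2))$ equals $1$ on $B(0,1)$. For large $r$ the function $z$ is supported in $B$, and $\|z\|_q\ge cr^{-n/2q}$. On the other hand,

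$$\|(\Delta+\zeta_r)z\|_q\le C\frac{\sqrt r}\ell(\sqrt r\,\ell)^{-(n-1)/2}\ell^{n/q}=Cr^{\theta-(1-\theta)\sigma}r^{-n/2q}.$$

So, for large $r$, the norm of $1_BR_0(\zeta_r)1_B$ in $L^q$ exceeds $r^\varepsilon$. This operator has a symmetric kernel, hence the same norm in $L^{q'}$. We can therefore choose $g_r\in L^p(B)$ with $\|g_r\|_p=1$ and $\|R_0(\zeta_r)g_r\|_{L^p(B)}\ge r^\varepsilon$.

Fix $\eta\in C_c^\infty(B')$ equal to $1$ near $\bar B$, and set $Z_r(\lambda)=\eta R_0(\lambda)g_r$. This is a holomorphic map from $D_r$ into $D(A)$. By (2.2) and Young's inequality, $\|Z_r(\lambda)\|_p\le Cr^{n/2}$. Moreover,

$$(A+\lambda)Z_r(\lambda)=g_r+2\nabla\eta\cdot\nabla R_0(\lambda)g_r+(\Delta\eta)R_0(\lambda)g_r.$$

On $D_r$ we have $|\operatorname{Im}\sqrt\lambda|\ge cr^{\theta-1/2}$. Since $\nabla\eta$ is supported away from $\bar B$, (2.2) bounds the last two terms by $Cr^{n/2}\exp(-cr^{\theta-1/2})$. Thus (4.1) holds with $m=n$. □

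THEOREM 5.3. *Let $1<p<\infty$. The Dirichlet Laplacian in real or complex $L^p(\Omega)$ has property* (BU) *if and only if $|1/2-1/p|\le3/(2n)$. If this condition fails, then* (E) *holds.*

*Proof.* Sufficiency follows from Lemma 5.1 and Theorem 3.2.

Suppose that (1.4) fails. Choose disjoint balls $B'$ and $B'+\xi_1$ in $\Omega$. Lemmas 5.2 and 4.1 give a complex trajectory $y$, compactly supported in $B'$, that satisfies (4.2). On functions with such support, the map

$$z\mapsto\operatorname{Re}z+(\operatorname{Im}z)(\,\cdot-\xi_1)$$

is real linear, commutes with $\Delta$, and preserves $L^p$ norms up to fixed factors. The image of $y$ is therefore a real, nowhere vanishing trajectory satisfying (4.2). Lemma 4.2 now applies. □

## 6. Application to the optimal control of a semilinear parabolic equation

We return to (1.1)–(1.2), with initial states in a space $X_0$. We assume one of the following.

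**(a)** $\Gamma=0$, $1<p<\infty$, and $X_0=L^p(\Omega)$.

**(b)** $\Gamma\in C^2(\mathbf R\times\mathbf R^n)$, $\Gamma(0,0)=0$, $p>n+2$, and $X_0$ is the real interpolation space $D_A(\alpha,p)$, with $(n+p)/2p<\alpha<1-1/p$.

In case (b), $X_0$ is embedded in $C^1(\bar\Omega)$. In both cases $x\mapsto\Gamma(x,\nabla x)$ is of class $C^1$ from $X_0$ to $X$, and convolution with $e^{tA}$ maps $L^p(0,T;X)$ continuously into $C([0,T];X_0)$.

We minimize $J$ over the pairs with $u\in L^p(0,\infty;X)$ and $y\in C([0,\infty[\,;X_0)$ a mild solution of (1.2). In case (a) an optimal pair exists by the direct method. Existence in case (b), under growth conditions on $\Gamma$, is the subject of [5, Thm. 6.1]. Our argument applies to any optimal pair and needs no growth condition.

The point is that an optimal control is almost a local function of the state, unlike the controls of §5.

LEMMA 6.1. *Let $(u,y)$ be optimal, with $y(T)=0$. Then, almost everywhere in $]0,T[\,\times\Omega$,*

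$$|u(t,\xi)|^{p-1}\le C\int_t^T\!\!\int_\Omega\mathcal G(s-t,\eta-\xi)|y(s,\eta)|^{p-1}\,d\eta\,ds. \tag{6.1}$$

*Moreover, $u$ and $y$ are bounded on $[t_0,T]\times\Omega$ for every $t_0>0$.*

*Proof.* By optimality the pair vanishes after time $T$. Let $v\in C_c^\infty(]0,T[\,\times\Omega)$. By the implicit function theorem, for small $\epsilon$ the control $u+\epsilon v$ produces a state $y_\epsilon=y+\epsilon z+o(\epsilon)$ in $C([0,T];X_0)$. Here $z$ solves the linearized equation, whose coefficients are bounded, with source $v$ and $z(0)=0$.

For $t>T$ set $y_\epsilon(t)=e^{(t-T)A}y_\epsilon(T)$, using the control $-\Gamma(y_\epsilon,\nabla y_\epsilon)$. Since $e^{tA}$ decays exponentially in $X_0$, this continuation costs $O(|\epsilon|^p)=o(|\epsilon|)$. Optimality then gives

$$\int_0^T\!\!\int_\Omega\{|u|^{p-2}uv+|y|^{p-2}yz\}\,d\xi\,dt=0.$$

Estimating $z$ by Proposition 2.2(i), we obtain (6.1), because $v$ is arbitrary.

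In case (b), $y$ is bounded, and so is $u$ by (6.1). In case (a), suppose that $y\in L^s(]t_0,T[\,\times\Omega)$ for some $s\in[p,\infty]$. By (6.1) and Young's inequality, $u$ belongs to the same space. The heat kernel bound then gives $y\in L^{s_1}(]t_1,T[\,\times\Omega)$ for all $t_1>t_0$, where $1/s_1=\max\{0,1/s-1/(n+2)\}$. Starting from $s=p$, we reach $s=\infty$ in finitely many steps. □

Now fix $h>0$ with $3h<T$, and translate time so that the extinction time becomes $3h$. We set

$$Q=[h,3h]\times\Omega,\qquad\phi(t)=\tau t^2/2.$$

We can write $\Gamma(y,\nabla y)=ay+b\cdot\nabla y$, with $|a|,|b|\le K$ and $K$ independent of $h$. The next lemma converts (6.1) into a gain bound in a weighted $L^2$ norm. Its proof uses a maximal function of the kind introduced by Peetre [17].

LEMMA 6.2. *There is $C$, independent of $\tau$, such that for all large $\tau$*

$$\|e^\phi u\|_{L^2(Q)}\le C\big(\|e^\phi y\|_{L^2(Q)}+e^{\phi(h)}\big). \tag{6.2}$$

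*Proof.* Let $\ell=(\tau h)^{-1/2}$, so that $\ell^{-2}\le\phi'\le3\ell^{-2}$ on $[h,3h]$. Put $Y=e^\phi|y|$ and $U=e^\phi|u|$. For points $P=(t,\xi)$ and $P'=(t',\xi')$ of $Q$, and a small $\delta>0$, define

$$d(P,P')=\frac{|t-t'|}{\ell^2}+\frac{|\xi-\xi'|}\ell,\qquad M(P)=\sup_{P'\in Q}e^{-\delta d(P,P')}Y(P'),$$

$$H(P)^2=\ell^{-n-2}\int_Qe^{-2\delta d(P,P')}Y(P')^2\,dP'.$$

The function $M$ is finite by Lemma 6.1, and

$$Y(P')\le M(P')\le e^{\delta d(P,P')}M(P). \tag{6.3}$$

In particular, if $P'=(t+s,\xi+w)$ with $s>0$, then

$$e^{\phi(t)}|y(P')|\le\exp\{-(1-\delta)s/\ell^2+\delta|w|/\ell\}\,M(P).$$

We insert this in (6.1) and use the bound

$$\int_{\mathbf R^n}\mathcal G(s,w)e^{(p-1)\delta|w|/\ell}\,dw\le Ce^{C\delta^2s/\ell^2}.$$

For a sufficiently small $\delta$, independent of $\tau$, integration in $s$ gives $U^{p-1}\le C\ell^2M^{p-1}$. Hence, for large $\tau$,

$$U\le M\qquad\text{almost everywhere in }Q. \tag{6.4}$$

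Next we estimate $M$. If $t'<h+\ell^2$, then $Y(P')\le Ce^{\phi(h)}$. If $t'\ge h+\ell^2$, we apply Proposition 2.2(ii) at $P'$. The cylinder $Q_\ell$ lies in $Q$, within $d$-distance $2$ of $P'$, and $\phi$ varies on it by at most $3$. By (6.3) and (6.4),

$$e^{-\delta d(P,P')}Y(P')\le CH(P)+C\ell^2M(P).$$

We take the supremum over $P'$ and absorb the last term, which is possible for large $\tau$. This gives $M\le CH+Ce^{\phi(h)}$. By Fubini's theorem, $\|H\|_{L^2(Q)}\le C\|Y\|_{L^2(Q)}$. Together with (6.4), this proves (6.2). □

THEOREM 6.3. *Assume* (a) *or* (b). *Let $(u,y)$ be an optimal pair for* (1.1)–(1.2), *with $x\in X_0\setminus\{0\}$. Then $y(t)\ne0$ for every $t\ge0$.*

*Proof.* Suppose that $y$ has a first zero $T>0$. Choose $h$ with $3h<T$ and $16K^2h\le1$, and translate time as above. Let $\chi(t)=\min(t/h-1,1)$ on $[h,3h]$, and put $v=e^\phi\chi y$. Then

$$f:=v_t-(\Delta+\tau t)v=av+b\cdot\nabla v+e^\phi(\chi u+\chi'y). \tag{6.5}$$

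All norms below are those of $L^2(Q)$. The function $v$ solves the heat equation with a bounded source and vanishes at $t=h$ and $t=3h$. Hence $v_t,\Delta v\in L^2(Q)$, and the classical integration by parts gives

$$\|f\|^2=\|v_t\|^2+\|(\Delta+\tau t)v\|^2+\tau\|v\|^2. \tag{6.6}$$

For $\tau\ge h^{-2}$ it follows that

$$\|\nabla v\|^2\le3\tau h\|v\|^2+\|(\Delta+\tau t)v\|\,\|v\|\le4h\|f\|^2.$$

Thus $\|b\cdot\nabla v\|\le\|f\|/2$. Also, $\|e^\phi y\|\le\|v\|+Ce^{\phi(2h)}$. From (6.2), (6.5), and (6.6) we obtain

$$\sqrt\tau\,\|v\|\le\|f\|\le C\|v\|+Ce^{\phi(2h)},$$

with $C$ independent of $\tau$. Hence $\|v\|\le e^{\phi(2h)}$ for large $\tau$. Letting $\tau\to\infty$, we find that $y=0$ on $[2h,3h]$. This contradicts the choice of $T$. □

*Remark* 6.4. Let $\Gamma=0$, $n\ge5$, and $p>n+2$. By Theorem 5.3, there are Lipschitz feedbacks of arbitrarily small gain that bring some nonzero state to rest in finite time. By Theorem 6.3, the optimal feedback does so for no nonzero state.

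## REFERENCES

[1] S. AGMON AND L. NIRENBERG, *Properties of solutions of ordinary differential equations in Banach space*, Comm. Pure Appl. Math., 16 (1963), pp. 121–239.

[2] S. AGMON AND L. NIRENBERG, *Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space*, Comm. Pure Appl. Math., 20 (1967), pp. 207–229.

[3] D. G. ARONSON, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa (3), 22 (1968), pp. 607–694.

[4] C. BARDOS AND L. TARTAR, *Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines*, Arch. Rational Mech. Anal., 50 (1973), pp. 10–25.

[5] P. CANNARSA AND G. DA PRATO, *Nonlinear optimal control with infinite horizon for distributed parameter systems and stationary Hamilton–Jacobi equations*, SIAM J. Control Optim., 27 (1989), pp. 861–875.

[6] L. ESCAURIAZA, G. SEREGIN, AND V. ŠVERÁK, *Backward uniqueness for parabolic equations*, Arch. Ration. Mech. Anal., 169 (2003), pp. 147–157.

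[7] X. GAO, C. ZHANG, AND J. ZHANG, *Sharp $L^p$ bounds for spectral clusters on compact manifolds with boundary*, preprint, arXiv:2612.43610.

[8] J.-M. GHIDAGLIA, *Some backward uniqueness results*, Nonlinear Anal., 10 (1986), pp. 777–790.

[9] I. KUKAVICA, *Log-log convexity and backward uniqueness*, Proc. Amer. Math. Soc., 135 (2007), pp. 2415–2421.

[10] Y. KWON AND S. LEE, *Sharp resolvent estimates outside of the uniform boundedness range*, Comm. Math. Phys., 374 (2020), pp. 1417–1467; arXiv:1810.09740.

[11] B. LAROCHE, P. MARTIN, AND P. ROUCHON, *Motion planning for the heat equation*, Internat. J. Robust Nonlinear Control, 10 (2000), pp. 629–643.

[12] I. LASIECKA, M. RENARDY, AND R. TRIGGIANI, *Backward uniqueness for thermoelastic plates with rotational forces*, Semigroup Forum, 62 (2001), pp. 217–242.

[13] G. M. LIEBERMAN, *Second Order Parabolic Differential Equations*, World Scientific, Singapore, 1996.

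[14] J.-L. LIONS AND B. MALGRANGE, *Sur l'unicité rétrograde dans les problèmes mixtes paraboliques*, Math. Scand., 8 (1960), pp. 277–286.

[15] K. MILLER, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal., 54 (1974), pp. 105–117.

[16] K. MILLER, *Logarithmic convexity results for holomorphic semigroups*, Pacific J. Math., 58 (1975), pp. 549–551.

[17] J. PEETRE, *On spaces of Triebel–Lizorkin type*, Ark. Mat., 13 (1975), pp. 123–130.

[18] A. PLIŚ, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys., 11 (1963), pp. 95–100.

[19] H. F. SMITH AND C. D. SOGGE, *On the $L^p$ norm of spectral clusters for compact manifolds with boundary*, Acta Math., 198 (2007), pp. 107–153.

[20] W. WENG, Y. CHITOUR, AND P. MASON, *Finite-time stabilization of linear systems via optimal control*, preprint, arXiv:2607.22191.
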